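\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath}
\IEEEoverridecommandlockouts
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Fixed-Time ISS of Fully Actuated Discrete-Time Systems with Unknown Parameters: An Extinction Criterion and Optimal Settling Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when, and how fast, feedback can make a discrete-time system fixed-time input-to-state stable (FxT-ISS) if its parameters are unknown. The plants are $x^+=\Theta f(x)+u+w$, where the unknown matrix $\Theta$ lies in a known ball and the $p$ known regressors are continuous, vanish at the origin, and have growth exponents $b_1\geq\dots\geq b_p$. If a scalar map built from the exponents has the fixed-time extinction property, a finite-memory least-squares controller achieves FxT-ISS. For nondegenerate regressors, which include polynomials, this condition is necessary even for bounded trajectories. For such regressors with $b_1>1$, we determine the least settling time over all controllers to within $p+1$ steps. When all exponents equal $b>1$, it is exactly the index of the first nonpositive term of the impulse response of $E_{k+1}=b(E_k-E_{k-p})$, except that for countably many irrational $b$ it may be one more. For example, an unknown homogeneous quadratic map of the plane requires exactly $18$ steps.
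\end{abstract}

\section{INTRODUCTION}
A fixed-time stable system reaches its equilibrium by a deadline that does not depend on where it starts. The notion originated in continuous time \cite{andrieu,polyakov} and has since been carried over to difference equations \cite{tatari}. Rubaiyat and Poveda \cite{partI,partII} recently developed Lyapunov and small-gain tests for its robust version, \emph{fixed-time input-to-state stability} (FxT-ISS). The tests in \cite{partI} rest on scalar maps that vanish identically after finitely many compositions. The feedback designs that illustrate this theory cancel the dynamics exactly, using a known Hessian, an inverse gradient, or known plant matrices. Unknown delays have been handled for a class of linear systems \cite{zhang}. For learning and adaptive control, however, one needs to know whether a deadline can be met when the nonlinear model is itself uncertain, and what the shortest deadline is.

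Without disturbances, finitely many samples reveal all the relevant parameters, whatever the growth of the nonlinearity \cite{zhao}. With disturbances, feedback has intrinsic limits. Guo \cite{guo} proved that $x^+=\theta x^b+u+w$ can be stabilized under Gaussian noise if and only if $b<4$, and Li and Xie \cite{lixie} found the same threshold for bounded noise. For scalar plants with several parameters, the threshold becomes a polynomial criterion. It was discovered by Xie and Guo \cite{xieguo}, proved exact by Li, Xie and Guo \cite{lxg} for bounded noise, and proved exact by Li and Lam \cite{lilam} for Gaussian noise; see also \cite{liuli,liuexp}. These theorems concern bounded trajectories or long-run averages, and they impose no deadline. The closest result we know is due to Liu \cite[Lemma 3.1]{liugain}. For scalar plants with $p$ distinct powers and an unknown input gain, and under a stricter criterion, a fixed train of more than $8(p+2)^2$ large pulses returns any initial state to a set determined by an assumed noise bound. That work does not address an ISS estimate or the minimal number of steps.

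In this paper, we treat both questions for fully actuated, linearly parametrized plants of any dimension, with parameters in a known ball and continuous regressors of polynomial growth that vanish at the origin. First, we observe that the polynomial criterion is an instance of the extinction property of \cite{partI}, and we prove that it implies FxT-ISS. The controller is time-invariant, has finite memory, and uses neither a noise bound nor an excitation signal. For nondegenerate regressors this gives a dichotomy: either FxT-ISS is achievable, or no controller keeps all trajectories bounded. Second, for nondegenerate regressors with superlinear growth, we locate the least settling time over \emph{all} controllers to within $p+1$ steps, where $p$ is the number of regressors. When the exponents are equal we find it exactly, apart from a possible extra step at countably many irrational exponents. The fastest controller deliberately moves the state away from the origin. On networks with unknown couplings, it can be almost twice as fast as the controller of the first result.

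We borrow two tools. Ratios of information determinants are the standard measure of prediction error in this literature \cite{guo,xieguo,lilam}, and probing with amplitudes that are prescribed powers of one large scale is the device of \cite{liugain}. The main new steps are an eigenvalue count that turns a growth estimate into a deadline, and a lower bound that survives every form of probing and is matched step for step.

\section{PRELIMINARIES}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Balls are closed, and $\mathbf e_i$ is the $i$th coordinate vector. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\R_{\geq0}$. Subscripts on $x,u,w$ denote time, and $x^{(i)}$ is the $i$th coordinate of $x$.

A \emph{profile} is a list $b_1\geq\dots\geq b_p>0$, extended by $b_i:=0$ for $i>p$. It is \emph{uniform} if $b_1=\dots=b_p=:b$. For nonnegative numbers $t_0,\dots,t_k$ we set
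\[
\Lambda(t_0,\dots,t_k):=\textstyle\sum_{i=1}^p b_i\,t_{(i)},
\]
where $t_{(1)}\geq t_{(2)}\geq\cdots$ is their decreasing rearrangement, padded with zeros.

\subsection{The Extinction Map of a Profile}
Given a profile, let $h(z):=0$ for $0\leq z\leq1$, and
\begin{equation}\label{eq:h}
h(z):=\sum_{i=1}^p(b_i-b_{i+1})(1-z^{-i}),\qquad z\geq1.
\end{equation}

\begin{definition}
A profile is \emph{subcritical} if $h(z)<z$ for all $z>0$. \QEDB
\end{definition}

The map $h$ is continuous, nondecreasing, bounded, and zero near the origin. By \cite[Lemma 1]{partI}, the profile is therefore subcritical if and only if some finite composition of $h$ with itself is identically zero. In the terminology of \cite{partI}, the function $z-h(z)$ then has the \emph{fixed-time extinction property}. On the other hand, for $z\geq1$ the function $z^p(z-h(z))$ equals
\[
P(z)=z^{p+1}-b_1z^p+(b_1-b_2)z^{p-1}+\dots+b_p ,
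\]
so subcriticality is also the criterion ``$P>0$ on $(1,b_1)$'' of \cite{xieguo,lxg}. For a uniform profile it reads $b<(p+1)^{1+1/p}/p$.

Settling times will be read off the sequence defined by $E_k:=0$ for $k<0$, $E_0:=1$, and
\begin{equation}\label{eq:E}
E_{k+1}:=\sum_{i=1}^pb_iF_{k+1-i},\qquad k\geq0,
\end{equation}
where $F_k:=E_k-E_{k-1}$. For a uniform profile, \eqref{eq:E} becomes $E_{k+1}=b(E_k-E_{k-p})$. Let
\begin{align*}
K&:=\inf\{k\geq0:E_{k+1}\leq E_k\},\\
N&:=\inf\{k\geq1:E_k\leq0\}.
\end{align*}

\begin{lemma}\label{lem:E}
(a) If $h(z)\geq z$ for some $z>1$, then $E_{k+1}\geq zE_k$ for all $k\geq0$. If the profile is subcritical, then $K<\infty$.

(b) If $K<\infty$ and $b_1>1$, then $E_{K+1}<E_K$ or $E_{K+2}<E_{K+1}$.

(c) For a uniform subcritical profile, $p+1\leq N\leq K+p+1$. For $0\leq k\leq N-2$, we have $F_j\geq0$ when $j\leq k-p$, and $E_j\geq E_{k-p}$ when $k-p\leq j\leq k$. Also, $E_j\geq E_{N-1}$ when $N-1-p\leq j\leq N-1$. \QEDB
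\end{lemma}

\begin{table}[t]
\centering
\begin{tabular}{|c|cccccc|}
\hline
$b$ & $p=1$ & $p=2$ & $p=3$ & $p=4$ & $p=5$ & $p=6$\\
\hline
$5/4$ & 3 & 4 & 5 & 7 & 9 & 10\\
$3/2$ & 3 & 5 & 7 & 10 & 13 & 20\\
$2$ & 3 & 7 & 18 & $\infty$ & $\infty$ & $\infty$\\
$5/2$ & 4 & 19 & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
$3$ & 5 & $\infty$ & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\caption{The index $N$ for uniform profiles. Under Assumptions 1 and 2, each entry is the optimal settling time.}
\label{tab:N}
\end{table}

\section{AN EXTINCTION CRITERION FOR FXT-ISS STABILIZATION}
We consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=\Theta f(x_k)+u_k+w_k,
\end{equation}
with state $x_k$, control $u_k$ and disturbance $w_k$ in $\R^n$. The regressor $f:\R^n\to\R^p$ is known. The matrix $\Theta$ is an unknown element of $\mathcal T:=\{\Theta\in\R^{n\times p}:|\Theta|\leq\bar\theta\}$, where $\bar\theta>0$ is known. A known drift can be absorbed into $u_k$. A \emph{controller} is any sequence of maps $u_k=\mu_k(x_0,\dots,x_k)$, with no regularity required.

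\begin{assumption}\label{ass:growth}
The map $f$ is continuous, $f(0)=0$, and there are a profile and $\kappa\geq1$ such that $|f_i(x)|\leq\kappa\max\{1,|x|\}^{b_i}$ for all $i$ and $x$. \QEDB
\end{assumption}

\begin{definition}\label{def:fxt}
A controller \emph{achieves FxT-ISS with settling time $M$} if there exist $\alpha,\gamma\in\mathcal K_\infty$ such that
\[
|x_k|\leq\max\Big\{\beta(|x_0|,k),\ \gamma\big(\max_{0\leq j<k}|w_j|\big)\Big\}
\]
for all $\Theta\in\mathcal T$, $x_0$, $w$ and $k\geq0$. Here $\beta(s,k):=\alpha(s)$ for $k<M$, $\beta(s,k):=0$ for $k\geq M$, and an empty maximum is zero. The \emph{optimal settling time} $M^\star$ is the least $M$ that some controller achieves, or $\infty$ if there is none. \QEDB
\end{definition}

This is the estimate of \cite[Def.~2]{partI}, required uniformly in $\Theta$.

\subsection{Necessary and Sufficient Conditions}
Let $\varphi_j:=f(x_j)$ and $y_j:=x_{j+1}-u_j$, and set both to zero for $j<0$. Given a window length $L$, let $\hat\Theta_k$ be the element of least norm in
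\[
\operatorname*{arg\,min}_{\Theta'\in\mathcal T}\ \sum_{j=k-L}^{k-1}|y_j-\Theta'\varphi_j|^2 .
\]
All the controllers that we construct have the form
\begin{equation}\label{eq:ctrl}
u_k=-\hat\Theta_k\varphi_k+\bar x_{k+1},
\end{equation}
where $\bar x_{k+1}$ is a \emph{probe}. The choice $\bar x\equiv0$ is the \emph{certainty-equivalence (CE) controller}.

Converse statements require the exponents to be attained. We call $v\in\R^p$ \emph{$i$-admissible} if $v_i=1$ and $v_l=0$ whenever $b_l>b_i$.

\begin{assumption}[Nondegeneracy]\label{ass:nondeg}
There exist $\nu\in(0,1)$ and $r_0\geq1$ such that, for every $i$ and every $i$-admissible $v$, each ball of radius $r\geq r_0$ in $\R^n$ contains a ball of radius $\nu r$ on which $|v^\top f|\geq\nu r^{b_i}$. \QEDB
\end{assumption}

We can now state our first main result.

\begin{theorem}\label{thm:dich}
Let Assumption \ref{ass:growth} hold.

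(a) If the profile is subcritical, there is an integer $M$, depending only on the profile, such that the CE controller with any window $L\geq M$ achieves FxT-ISS with settling time $M$. The gain $\gamma$ can be taken to have polynomial growth.

(b) If the profile is not subcritical and Assumption \ref{ass:nondeg} holds, then for every controller and every $\bar w>0$ there exist $x_0$, $\Theta\in\mathcal T$ and $w$ with $\sum_k|w_k|^2\leq\bar w^2$ for which $|x_k|\to\infty$. \QEDB
\end{theorem}

\begin{remark}\label{rem:memory}
The CE closed loop is a time-invariant, possibly discontinuous system with state $(x_k,\dots,x_{k-L},u_{k-1},\dots,u_{k-L})$. The proof shows that its origin is FxT-ISS from an arbitrary initial memory, with settling time at most $M+2L$. \QEDB
\end{remark}

\begin{remark}
The theorem of \cite{lxg} concerns $n=1$ and regressors of exact orders $b_1>\dots>b_p>0$ with $b_1>1$. It states that bounded trajectories can be guaranteed if and only if $P>0$ on $(1,b_1)$. By part (a), every plant that is stabilizable in that sense can be made FxT-ISS, provided $f$ is continuous and $f(0)=0$. \QEDB
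\end{remark}

\subsection{Examples}
\begin{proposition}\label{prop:ex}
Assumptions \ref{ass:growth} and \ref{ass:nondeg} hold in both of the following cases:

(a) the $f_i$ are polynomials of degrees $b_i$ that vanish at the origin and have linearly independent leading forms;

(b) $p=n$ and $f_i(x)=\operatorname{sgn}(x^{(i)})|x^{(i)}|^{b_i}$, with $b_i\geq1$. \QEDB
\end{proposition}

Every finite-dimensional space of polynomials vanishing at the origin has a basis as in (a). A change of basis turns $\mathcal T$ into an ellipsoid, which lies between two balls. This is harmless, because neither our criterion nor our bounds on the settling time depend on $\bar\theta$.

\begin{example}\label{ex:poly}
An unknown homogeneous quadratic map of $\R^2$ has the subcritical profile $(2,2,2)$, so FxT-ISS is achievable. If an unknown linear part is added, the profile becomes $(2,2,2,1,1)$. Then $h(3/2)=382/243>3/2$, and no controller keeps all trajectories bounded. On the line, the drift $\theta_1x^3+\theta_2x$ has
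\[
(E_0,\dots,E_8)=(1,3,7,14,25,40,56,63,37),
\]
so $K=7$ and the profile is subcritical by Lemma \ref{lem:E}(a). The drift $\theta_1x^3+\theta_2x^2$ has $h(2)=2$ and cannot be stabilized. \QEDB
\end{example}

\section{THE OPTIMAL SETTLING TIME}
\subsection{Main Result}
If $w=0$, the CE controller with $L\geq p$ reaches the origin within $p+1$ steps for any profile; see Step 3 in Section \ref{sec:suff}. Our second main result gives the number of steps needed once disturbances are admitted, however small they are.

\begin{theorem}\label{thm:time}
Let Assumptions \ref{ass:growth} and \ref{ass:nondeg} hold for a subcritical profile with $b_1>1$.

(a) The optimal settling time satisfies
\[
K+2\leq M^\star\leq K+p+3 .
\]

(b) If the profile is uniform, then $N\leq M^\star\leq N+1$, and
\[
M^\star=N
\]
whenever $E_N\neq0$ or $p=1$. In particular, $M^\star=N$ for every rational $b$.

The lower bounds hold in the following stronger form. For every controller and every $\bar w>0$, the supremum of $|x_{K+1}|$ over $x_0\in\R^n$, $\Theta\in\mathcal T$ and $\sum_k|w_k|^2\leq\bar w^2$ is infinite. In case (b), so is the supremum of $|x_{N-1}|$. \QEDB
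\end{theorem}

Table \ref{tab:N} lists some values. The planar quadratic plant of Example \ref{ex:poly} needs at most $4$ steps without disturbances and exactly $18$ with them. The drift $\theta_1x^3+\theta_2x$ needs between $9$ and $12$.

\begin{remark}
For $p=1$ and $b=3$, the map $h$ is the function $g$ that \cite[Sec.~IV-B]{partI} uses as an example of extinction in five steps. Five is also the optimal settling time of $x^+=\theta x^3+u+w$. \QEDB
\end{remark}

\begin{remark}
The probes can be very large, but large worst-case transients cannot be avoided. In case (b), the proof shows that against any controller, and from any $x_0$ with $|f(x_0)|$ large, some trajectory with $\sum_k|w_k|^2\leq\bar w^2$ satisfies $|x_k|\geq c|f(x_0)|^{E_k/b}$ for $1\leq k<N$. The constant $c>0$ does not depend on $x_0$. \QEDB
\end{remark}

\subsection{Application: Networks with Unknown Couplings}
Consider $n\geq2$ interconnected scalar subsystems
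\begin{equation}\label{eq:net}
x^{(i)}_{k+1}=\sum_{j=1}^n\theta_{ij}\operatorname{sgn}(x_k^{(j)})|x_k^{(j)}|^b+u_k^{(i)}+w_k^{(i)},
\end{equation}
with $b>1$, an unknown coupling matrix $(\theta_{ij})\in\mathcal T$, and centralized feedback. By Theorem \ref{thm:dich}, FxT-ISS is achievable if and only if $b<(n+1)^{1+1/n}/n$. Unlike a small-gain condition, this inequality does not involve the strength of the couplings. The next result shows that probing can nearly halve the settling time of the CE controller.

\begin{proposition}\label{prop:gap}
For the network \eqref{eq:net}, the CE controller does not achieve any settling time below $2n+1$, whatever its window. If $b^n<2$, then $M^\star=n+2$. \QEDB
\end{proposition}

\section{PROOFS}
Constants $C$ may change from line to line. They never depend on $x_0$, $\Theta$, $w$ or time. By causality, it suffices to prove our estimates in terms of a bound $\delta\geq\sup_j|w_j|$. Any finite nondecreasing function $\gamma_0\geq0$ with $\gamma_0(0^+)=0$ is dominated by the $\mathcal K_\infty$ function $\delta+\int_1^2\gamma_0(t\delta)\,dt$, which has polynomial growth if $\gamma_0$ does.

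\subsection{Proof of Lemma \ref{lem:E}}
Summation by parts turns \eqref{eq:E} into
\begin{equation}\label{eq:E2}
E_{k+1}=\textstyle\sum_{i=1}^p(b_i-b_{i+1})(E_k-E_{k-i}).
\end{equation}
We claim that if $E_0,\dots,E_k>0$, then the ratios $z_j:=E_j/E_{j-1}$ satisfy $z_1\geq\dots\geq z_{k+1}$. Suppose $z_1\geq\dots\geq z_k$. Then $E_{k-i}/E_k\geq E_{k-1-i}/E_{k-1}$ for all $i\geq1$: this is trivial for $i\geq k$, and otherwise it says $z_{k-i}\geq z_k$. By \eqref{eq:E2}, $z_{k+1}\leq z_k$. Thus $E$ is log-concave for as long as it is positive.

(a) If $E_j\geq zE_{j-1}$ for $j\leq k$, then \eqref{eq:E2} gives $E_{k+1}\geq h(z)E_k$. The first assertion follows by induction. If $K=\infty$, the ratios decrease to a limit $z\geq1$, and \eqref{eq:E2} gives $z=h(z)$. The profile is then not subcritical.

(b) Suppose $F_{K+1}=0$. By \eqref{eq:E},
\[
E_{K+1}-E_{K+2}=\textstyle\sum_{i=1}^{K+1}(b_i-b_{i+1})F_{K+1-i}.
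\]
Since $F_0,\dots,F_K>0$, the right side is positive unless $b_1=\dots=b_{K+2}$. In that case $E_{K+1}=b_1E_K>E_K$, a contradiction.

(c) We have $E_k=b^k$ for $0\leq k\leq p$, so $N\geq p+1$. If $E_0,\dots,E_{K+p}>0$, log-concavity gives $E_{K+p}\leq E_K$, and hence $E_{K+p+1}\leq0$.

Let $0\leq k\leq N-2$, so that $E_k>E_{k-p}$. If $F_j<0$ for some $j\leq k-p$, then $E$ would decrease from index $j$ to index $k$, which is impossible. A positive log-concave sequence attains its minimum over an interval at an endpoint. Hence $E_j\geq E_{k-p}$ for $k-p\leq j\leq k$; this is trivial if $k<p$. The last assertion follows in the same way from $E_{N-1}\leq E_{N-1-p}$. \QEDA

\subsection{Proof of Proposition \ref{prop:ex}}
Assumption \ref{ass:growth} is clear. Fix an $i$-admissible $v$ and a ball with center $c$ and radius $r$. Put $Q(\xi):=v^\top f(c+r\xi)$ and $S:=\max_{|\xi|\leq1/2}|Q(\xi)|$. It suffices to find $C\geq1$, independent of $v,c,r$, such that
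\begin{equation}\label{eq:markov}
S\geq r^{b_i}/C,\qquad |\nabla Q|\leq CS\ \text{ on } |\xi|\leq1 .
\end{equation}
Indeed, $|Q|\geq S/2$ then holds within distance $1/(2C)$ of a maximizer.

(a) The polynomial $Q$ has degree $b_i$. Its leading form is $r^{b_i}$ times a combination of the leading forms of the $f_l$ in which one coefficient equals $1$. By linear independence, such combinations are bounded away from zero. Now \eqref{eq:markov} follows from the equivalence of norms on polynomials of degree at most $b_1$.

(b) Let $\omega:=\max_l|v_l|\,r(|c^{(l)}|+r)^{b_l-1}$, so that $\omega\geq r^{b_i}$. Each partial derivative of $Q$ is at most $b_1\omega$ in modulus on $|\xi|\leq1$. Take a maximizing $l$, and move $\xi$ from $0$ to $\pm\mathbf e_l/2$ in the direction that increases $|c^{(l)}+r\xi^{(l)}|$. Since $(t+s)^{b_l}-t^{b_l}\geq s(t+s)^{b_l-1}$ for $t\geq0$ and $s>0$, this changes $Q$ by at least $2^{-b_1}\omega$. Thus $S\geq2^{-b_1-1}\omega$, which gives \eqref{eq:markov}. \QEDA

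\subsection{Auxiliary Estimates}
Given a \emph{first index} $a\geq0$, define for $k\geq a$
\[
\Sigma_k:=\sum_{j=a}^{k-1}\varphi_j\varphi_j^\top,\quad G_k:=I+\Sigma_k,\quad D_k:=\tfrac12\log\det G_k .
\]
Put $\rho_{k+1}:=D_{k+1}-D_k\geq0$, so that $e^{2\rho_{k+1}}=1+\varphi_k^\top G_k^{-1}\varphi_k$.

Under \eqref{eq:ctrl}, with $\tilde\Theta_k:=\Theta-\hat\Theta_k$, we have $x_{k+1}-\bar x_{k+1}=\tilde\Theta_k\varphi_k+w_k$. Hence
\begin{equation}\label{eq:crude}
|x_{k+1}-\bar x_{k+1}|\leq2\bar\theta|f(x_k)|+\delta .
\end{equation}

\begin{lemma}\label{lem:pred}
Under \eqref{eq:ctrl}, for $a\leq k\leq a+L$,
\begin{align}
\textstyle\sum_{j=a}^{k-1}|\tilde\Theta_k\varphi_j|^2&\leq L\delta^2,\label{eq:fit}\\
|x_{k+1}-\bar x_{k+1}|&\leq C(1+\delta)e^{\rho_{k+1}}.\label{eq:p1}
\end{align}
If $\Sigma_k$ is invertible, then also
\begin{equation}\label{eq:p2}
|x_{k+1}-\bar x_{k+1}|\leq C\delta\,(\det G_{k+1}/\det\Sigma_k)^{1/2}.
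\end{equation}
\end{lemma}

\emph{Proof:} Let $j$ range over the nonnegative times in the window. The vector $(\hat\Theta_k\varphi_j)_j$ is the projection of $(y_j)_j=(\Theta\varphi_j+w_j)_j$ onto a compact convex set that contains $(\Theta\varphi_j)_j$. Projections are nonexpansive, which proves \eqref{eq:fit}. For any $H\succ0$, the Cauchy--Schwarz inequality gives
\[
|\tilde\Theta_k\varphi_k|^2\leq\tr(\tilde\Theta_kH\tilde\Theta_k^\top)\,\varphi_k^\top H^{-1}\varphi_k .
\]
The trace is at most $4\bar\theta^2+L\delta^2$ for $H=G_k$, and at most $L\delta^2$ for $H=\Sigma_k$. In both cases $1+\varphi_k^\top H^{-1}\varphi_k\leq\det G_{k+1}/\det H$. \QEDA

\begin{lemma}\label{lem:upper}
Let $\Phi$ have columns $\varphi_j,\dots,\varphi_k$, with $k-j\leq L$. Suppose that $|f_i(x_m)|\leq e^{c+b_it_m}$ for all $i$ and $j\leq m\leq k$, where $c,t_m\geq0$. Then
\[
\tfrac12\log\det(I+\Phi\Phi^\top)\leq\Lambda(t_j,\dots,t_k)+pc+C .
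\]
\end{lemma}

\emph{Proof:} By the Cauchy--Binet formula, the determinant is the sum of the squares of all minors of $\Phi$, including the empty one. By the rearrangement inequality, each term in the expansion of a minor is at most $\exp(pc+\Lambda(t_j,\dots,t_k))$ in modulus. \QEDA

\vspace{0.1cm}
For matching lower bounds, fix a first index $a$. For $1\leq i\leq l\leq p$ with $l-i\leq k-a$, let
\[
\Delta_{i,l}(k):=\big|\det[f_s(x_{k+i-t})]_{s,t=i}^{l}\big|,
\]
and put $\Delta_{l+1,l}:=1$. We call $x_k$ \emph{informative at scale $r>0$} if
\[
\Delta_{i,l}(k)\geq\bar\nu\,r^{b_i}\Delta_{i+1,l}(k-1)
\]
for all these pairs $(i,l)$. Here $\bar\nu:=\nu^{(p^2+1)(1+b_1)}$. We also set $\bar r:=r_0\nu^{-(p^2+1)}$. For $k=a$, the definition says that $|f_i(x_a)|\geq\bar\nu r^{b_i}$ for all $i$.

\begin{lemma}\label{lem:inf}
Let Assumption \ref{ass:nondeg} hold.

(a) Suppose $x_a,\dots,x_{k-1}$ are informative at some scales. Then each ball of radius $r\geq\bar r$ contains a ball of radius $\bar\nu r$ in which every choice of $x_k$ is informative at scale $r$. For one further prescribed $i$-admissible $v$, we may also require $|v^\top f|\geq\bar\nu r^{b_i}$ on the smaller ball.

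(b) Suppose $x_a,\dots,x_k$ are informative at scales $r_a,\dots,r_k$, and let $m:=\min\{p,k-a+1\}$. Then
\[
(\det G_{k+1})^{1/2}\geq\bar\nu^{\,p}\textstyle\prod_{i=1}^mr_{k+1-i}^{b_i}.
\]
If $m=p$, the same bound holds for $(\det\Sigma_{k+1})^{1/2}$.
\end{lemma}

\emph{Proof:} (a) The numbers $\Delta_{i+1,l}(k-1)$ are positive. Expanding along the column that contains $x_k$ gives
\[
\Delta_{i,l}(k)=\Delta_{i+1,l}(k-1)\,|v^\top f(x_k)|,
\]
where $v$ depends only on earlier samples, has $v_i=1$, and is supported on $\{i,\dots,l\}$. Thus $v$ is $i$-admissible. There are at most $p^2+1$ vectors to treat. Apply Assumption \ref{ass:nondeg} to each in turn, always inside the ball obtained last.

(b) Iterating the definition bounds the minor $\Delta_{1,m}(k)$ from below by the right side. Now apply the Cauchy--Binet formula. \QEDA

\begin{lemma}\label{lem:adv}
Fix a controller, $x_0$, and $\bar w>0$. Let $a=0$ and $\varepsilon:=\min\{\bar\theta,\bar w,1\}$. For each $k\geq1$ there is a ball $B_k$ of radius $r_k=\varepsilon2^{-k}e^{\rho_k}$, determined by $x_0,\dots,x_{k-1}$, with the following property. Every finite or infinite sequence with $x_k\in B_k$ is a closed-loop trajectory for some $\Theta\in\mathcal T$ and some $w$ with $\sum_k|w_k|^2\leq\bar w^2$.
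\end{lemma}

\emph{Proof:} Let $J_k(\Theta):=|\Theta|^2+\sum_{0\leq j<k}|y_j-\Theta\varphi_j|^2$ have minimizer $\Theta_k$ and minimum $J_k^*$. Completing the square gives the recursive least-squares identity
\[
J_{k+1}^*=J_k^*+e^{-2\rho_{k+1}}|x_{k+1}-u_k-\Theta_k\varphi_k|^2 .
\]
Center $B_{k+1}$ at $u_k+\Theta_k\varphi_k$. Then $J_k^*\leq\varepsilon^2$ for all $k$. The compact sets $\{J_k\leq\varepsilon^2\}$ are nonempty and nested. Choose $\Theta$ in their intersection and put $w_j:=y_j-\Theta\varphi_j$. \QEDA

\subsection{Proof of Theorem \ref{thm:dich}(a)}\label{sec:suff}
The proof has four steps.

\emph{Step 1: Extinction bounds the total growth.} We show that there is $A>1$, depending only on the profile, with the following property. If $t_0,\dots,t_m>0$ have partial sums $S_k:=t_0+\dots+t_k$ satisfying
\begin{equation}\label{eq:seq}
S_{k+1}\leq2t_0+\Lambda(t_0,\dots,t_k),\qquad0\leq k<m,
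\end{equation}
then $S_m\leq At_0$.

Put $z_0:=b_1+2$ and $\eta:=\frac12\inf_{z\geq1}(z-h(z))\in(0,\frac12]$. By \eqref{eq:seq}, $S_{k+1}\leq z_0S_k$ for all $k<m$. Suppose that, for some $z\geq1$ and some index $j$, we have $S_{k+1}\leq zS_k$ whenever $j\leq k<m$.

Mark at most $i$ of the terms with index above $j$, and let $S'_k$ be the partial sums of the unmarked terms. The quotient $S'_k/S_k$ equals $1$ at $k=j$. It loses at most a factor $z$ at a marked index and does not decrease at an unmarked one. Therefore, for $k\geq j$, any $i$ of the terms $t_0,\dots,t_k$ add up to at most $(1-z^{-i})S_k+S_j$. Since
\[
\Lambda=\textstyle\sum_{i}(b_i-b_{i+1})(t_{(1)}+\dots+t_{(i)}),
\]
inequality \eqref{eq:seq} yields
\[
S_{k+1}\leq h(z)S_k+z_0S_j,\qquad j\leq k<m .
\]
Let $j'$ be the first index with $S_{j'}\geq z_0S_j/\eta$. If there is none, then $S_m\leq z_0S_j/\eta$ and we stop. Otherwise $S_{j'}\leq z_0^2S_j/\eta$, and $S_{k+1}\leq(z-\eta)S_k$ whenever $j'\leq k<m$.

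Start from $(j,z)=(0,z_0)$ and repeatedly replace $(j,z)$ by $(j',z-\eta)$. Within $\lceil z_0/\eta\rceil$ rounds we either stop or reach $z<1$. The latter forces $j=m$, because $S_k$ increases. Thus $A:=(z_0^2/\eta)^{\lceil z_0/\eta\rceil}$ has the required property.

\emph{Step 2: An eigenvalue count gives a deadline.} Choose an integer $l\geq1$ with
\begin{equation}\label{eq:l}
p(b_1+1)A(1-1/A)^{l-1}<1 .
\end{equation}
Set $M_0:=pl+2$ and $M:=M_0+p+1$, and let $L\geq M$. Take any first index $a$ after which no probe is applied, and shift time so that $a=0$.

By \eqref{eq:p1}, $|x_k|\leq C(1+\delta)e^{\rho_k}$ for $1\leq k\leq L$. If $\Phi$ has columns $\varphi_j,\dots,\varphi_k$, then $G_j\succeq I$ gives
\[
\frac{\det G_{k+1}}{\det G_j}=\det(I+\Phi^\top G_j^{-1}\Phi)\leq\det(I+\Phi\Phi^\top).
\]
Assumption \ref{ass:growth} and Lemma \ref{lem:upper} therefore provide a number $c=C(1+\log(1+\delta))\geq p$ such that, for $1\leq j\leq k\leq L$,
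\begin{align}
\rho_{j+1}+\dots+\rho_{k+1}&\leq\Lambda(\rho_j,\dots,\rho_k)+c,\label{eq:I}\\
2|\varphi_k|^2&\leq e^{2(b_1\rho_k+c)}.\label{eq:II}
\end{align}

Suppose, for a contradiction, that $\rho_k\geq c$ for all $1\leq k\leq M_0$. By \eqref{eq:I}, each tail $\rho_j,\dots,\rho_{M_0}$ satisfies \eqref{eq:seq}, so its sum $U_j$ is at most $A\rho_j$. Hence $U_{j+1}\leq(1-1/A)U_j$, and
\begin{equation}\label{eq:decay}
\rho_k\leq A(1-1/A)^{k-j}\rho_j,\qquad1\leq j\leq k\leq M_0 .
\end{equation}

Let $\lambda_m(k)\geq1$ be the $m$th largest eigenvalue of $G_k$. It is nondecreasing in $k$. For each $1\leq k<M_0$, some index $m=m(k)$ satisfies
\[
\lambda_m(k+1)/\lambda_m(k)\geq e^{2\rho_{k+1}/p}>2 .
\]
Weyl's inequality $\lambda_m(k+1)\leq\lambda_m(k)+|\varphi_k|^2$ and \eqref{eq:II} then give
\[
e^{2\rho_{k+1}/p}\leq\lambda_m(k+1)\leq2|\varphi_k|^2\leq e^{2(b_1+1)\rho_k}.
\]
Two of the $p+1$ times $1,1+l,\dots,1+pl$, say $k<k'$, have the same index $m$. It follows that $\rho_{k+1}\leq p(b_1+1)\rho_{k'}$. This contradicts \eqref{eq:l} and \eqref{eq:decay}.

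So $\rho_k<c$ for some $1\leq k\leq M_0$. Since \eqref{eq:I} gives $\rho_{j+1}\leq b_1\rho_j+c$, we obtain $\rho_{M_0}\leq Cc$. Therefore
\begin{equation}\label{eq:bounded}
|x_{M_0}|\leq C(1+\delta)^C .
\end{equation}

\emph{Step 3: Small disturbances.} Fix $r>0$. We claim that, for any first index $a$ after which no probe is applied,
\begin{equation}\label{eq:small}
\sup\{|x_{a+p+1}|:|\varphi_a|\leq r\}\to0\quad\text{as }\delta\to0,
\end{equation}
uniformly in $a$, $\Theta$ and the earlier history.

Otherwise, take a sequence of counterexamples with $\delta\to0$, each shifted so that $a=0$. By \eqref{eq:crude}, the quantities $\varphi_0$, $x_1,\dots,x_{p+1}$ and $\tilde\Theta_0,\dots,\tilde\Theta_p$ are bounded. Pass to a limit with $x_{p+1}\neq0$. In this limit $x_{k+1}=\tilde\Theta_k\varphi_k$, and \eqref{eq:fit} gives $\tilde\Theta_k\varphi_j=0$ for $0\leq j<k$. One of the vectors $\varphi_0,\dots,\varphi_p\in\R^p$, say $\varphi_k$, lies in the span of its predecessors. Then $x_{k+1}=0$. Since $f(0)=0$, also $x_{p+1}=0$, a contradiction.

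\emph{Step 4: The ISS estimate.} By \eqref{eq:bounded} and \eqref{eq:crude}, the supremum of $|x_{a+M}|$ is polynomially bounded in $\delta$. By \eqref{eq:small}, applied at time $a+M_0$, it tends to zero with $\delta$. Every later time is also an admissible first index, and the first $M$ steps are bounded by iterating \eqref{eq:crude}. Hence there are $\alpha,\gamma\in\mathcal K_\infty$ of polynomial growth such that
\begin{equation}\label{eq:ugs}
\begin{aligned}
|x_k|&\leq\gamma(\delta),&&k\geq a+M,\\
|x_k|&\leq\alpha(\max\{|x_a|,\delta\}),&&k\geq a .
\end{aligned}
\end{equation}
Taking $a=0$ proves part (a).

For Remark \ref{rem:memory}, note that \eqref{eq:crude} holds for any initial memory, and that this memory has left the window by time $L$. Apply \eqref{eq:ugs} with $a=L$, and use $|u_k|\leq\bar\theta|f(x_k)|$. \QEDA

\subsection{Proof of Theorem \ref{thm:dich}(b)}\label{sec:nec}
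We first describe a construction that applies to every profile. By Assumption \ref{ass:nondeg}, $f$ is unbounded. We can therefore choose $x_0$ so that
\[
\ell:=\rho_1=\tfrac12\log(1+|f(x_0)|^2)
\]
is as large as we wish. Use the balls $B_k$ of Lemma \ref{lem:adv}. As long as $r_k\geq\bar r$, apply Lemma \ref{lem:inf}(a), with first index $1$, to pick $x_k\in B_k$ informative at scale $r_k$. The permitted points fill a ball of radius $\bar\nu r_k$, so we can also require
\begin{equation}\label{eq:far}
|x_k|\geq\bar\nu r_k=\bar\nu\varepsilon2^{-k}e^{\rho_k}.
\end{equation}
The quantities $D_k$ and $\rho_k$ are still computed with first index $0$. Put $D_j=\rho_j=0$ for $j\leq0$, and define the slacks
\begin{equation}\label{eq:slack}
s_k:=D_{k+1}-\textstyle\sum_{i=1}^pb_i\rho_{k+1-i},\qquad k\geq0 .
\end{equation}
Then $s_0=\ell$. The sample $\varphi_0$ can only increase the determinant, so Lemma \ref{lem:inf}(b) gives $s_k\geq-Ck$ for $k\geq1$. Equation \eqref{eq:slack} says that the sequence $(D_{k+1})_{k\geq0}$ obeys the recursion \eqref{eq:E} with forcing term $s_k$. Hence $D_{k+1}=\sum_{j=0}^kE_{k-j}s_j$, and
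\begin{equation}\label{eq:conv}
\rho_{k+1}=\textstyle\sum_{j=0}^kF_{k-j}s_j .
\end{equation}

Now suppose that $h(z)\geq z$ for some $z>1$. By Lemma \ref{lem:E}(a), $F_k\geq(1-1/z)E_k$ and $0\leq F_{k-j}\leq z^{-j}E_k$. Thus
\[
\rho_{k+1}\geq E_k\Big[(1-1/z)\ell-C\sum_{j\geq1}jz^{-j}\Big].
\]
Since $E_k\geq z^k$, for large $\ell$ it follows by induction that $r_k\geq\bar r$ for all $k$. The construction never stops, and \eqref{eq:far} gives $|x_k|\to\infty$. Lemma \ref{lem:adv} supplies $\Theta$ and $w$. \QEDA

\subsection{Proof of Theorem \ref{thm:time}}
The proof has five steps.

\emph{Step 1: Lower bounds.} Run the construction of Section \ref{sec:nec}. Since $F_0,\dots,F_K>0$, equation \eqref{eq:conv} gives $\rho_{k+1}\geq F_k\ell-C$ for $0\leq k\leq K$. For large $\ell$ the construction therefore continues through time $K+1$, and $|x_{K+1}|\to\infty$ as $\ell\to\infty$. Hence $M^\star\geq K+2$.

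Beyond index $K$ the kernel $F$ is no longer positive, so a controller might profit from making an early slack large. For uniform profiles we rule this out. At each time $1\leq k\leq p-1$, choose $v$ orthogonal to $\varphi_0,\dots,\varphi_{k-1}$, scaled so that an entry of largest modulus equals $1$. Use it as the additional vector in Lemma \ref{lem:inf}(a). Since $v^\top G_kv=|v|^2\leq p$,
\[
e^{2\rho_{k+1}}\geq\frac{(v^\top\varphi_k)^2}{v^\top G_kv}\geq\frac{\bar\nu^2r_k^{2b}}{p}.
\]
Consequently,
\[
s_k-s_{k-1}=\rho_{k+1}-b\rho_k\geq-C,\qquad1\leq k\leq p-1 .
\]
With $s_{-1}:=0$, summation by parts in \eqref{eq:conv} gives
\begin{align*}
\rho_{k+1}={}&\sum_{j=0}^{\min\{k,p-1\}}(E_{k-j}-E_{k-p})(s_j-s_{j-1})\\
&+\sum_{j=p}^kF_{k-j}s_j .
\end{align*}
For $k\leq N-2$, all the coefficients are nonnegative by Lemma \ref{lem:E}(c). The term with $j=0$ equals $\ell E_{k+1}/b$. By induction, for large $\ell$ the construction continues through time $N-1$, with
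\[
\rho_k\geq\ell E_k/b-C,\qquad1\leq k\leq N-1 .
\]
By \eqref{eq:far}, $|x_{N-1}|\to\infty$ as $\ell\to\infty$. Hence $M^\star\geq N$.

\emph{Step 2: Probing along a schedule.} Let $T\geq p+1$, let $\tau_0=1,\tau_1,\dots,\tau_{T-1}$ be positive numbers, and put $\tau_j:=0$ for $j<0$. For $0\leq k<T$, define
\[
q_{k+1}:=\Lambda(\tau_0,\dots,\tau_k)-\textstyle\sum_{i=1}^pb_i\tau_{k-i}.
\]
We call $\tau$ a \emph{schedule of length $T$} if $q_k<\tau_k$ for $1\leq k<T$ and $q_T=0$. In this step and the next, we show that a schedule gives $M^\star\leq T+1$, and that it gives $M^\star\leq T$ if the profile is uniform.

Use \eqref{eq:ctrl} with $L\geq\max\{M,T\}$, where $M$ comes from Theorem \ref{thm:dich}. Fix $\sigma\in(0,\frac12]$ with $q_k+2\sigma\leq\tau_k$ for $1\leq k<T$, and let $R_0\geq1$ be a sufficiently large constant. Suppose that the controller knows a first index $a$ and a scale $R\geq R_0$ such that
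\begin{equation}\label{eq:start}
\bar\nu R^{b_i}\leq|f_i(x_a)|\leq\kappa R^{b_i}\quad\text{for all }i .
\end{equation}
Shift time so that $a=0$. For $1\leq k<T$, apply Lemma \ref{lem:inf}(a) to the ball of radius $R^{\tau_k}$ about the origin, and let $\bar x_k$ be the center of the smaller ball. Set $\bar x_k:=0$ if an earlier sample was not informative at its scale, and also for $k\geq T$.

Assume that $\delta\leq R^\sigma$. We show by induction that each $x_k$ with $1\leq k<T$ lands in its smaller ball. It is then informative at scale $R^{\tau_k}$ and satisfies $|x_k|\leq R^{\tau_k}$. If this holds up to time $k$, Lemmas \ref{lem:upper} and \ref{lem:inf}(b) give
\begin{equation}\label{eq:dets}
\begin{aligned}
(\det G_{k+1})^{1/2}&\leq CR^{\Lambda(\tau_0,\dots,\tau_k)},\\
(\det G_k)^{1/2}&\geq\bar\nu^{\,p}R^{\sum_ib_i\tau_{k-i}}.
\end{aligned}
\end{equation}
For $k+1<T$, inequality \eqref{eq:p1} now yields
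\[
|x_{k+1}-\bar x_{k+1}|\leq CR^{\sigma+q_{k+1}}\leq\bar\nu R^{\tau_{k+1}},
\]
because $R_0$ is large. This completes the induction. At $k=T-1\geq p$, the second bound in \eqref{eq:dets} also holds for $\Sigma_k$. Since $q_T=0$, inequality \eqref{eq:p2} gives
\begin{equation}\label{eq:final}
|x_T|\leq C\delta .
\end{equation}

It remains to arrange \eqref{eq:start}. For a general profile, take $R:=|f(x_0)|^2$ and $a=1$. If $R\geq R_0$, choose $\bar x_1$ by applying Lemma \ref{lem:inf}(a) to the ball of radius $R$ about the origin. When $\delta\leq R^\sigma$, inequality \eqref{eq:crude} gives $|x_1-\bar x_1|\leq CR^{1/2}\leq\bar\nu R$, so \eqref{eq:start} holds.

For a uniform profile this extra step is unnecessary. Define $R$ by $|f(x_0)|=\sqrt p\,R^b$, and choose an orthogonal matrix $O$ with $Of(x_0)=R^b(1,\dots,1)^\top$. Replacing $(f,\Theta)$ by $(Of,\Theta O^\top)$ changes neither the plant, nor $\mathcal T$, nor the CE term in \eqref{eq:ctrl}. Both assumptions persist with the constants $\sqrt p\,\kappa$ and $\nu/\sqrt p$, which do not depend on $O$. Thus \eqref{eq:start} holds with $a=0$.

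In both cases, the controller applies no probe at all if $R<R_0$.

\emph{Step 3: Arbitrary disturbances.} Return to the original clock and let $T':=a+T$. We bound $|x_{T'}|$ in three cases.
\begin{itemize}
\item If $R\geq R_0$ and $\delta\leq R^\sigma$, then $|x_{T'}|\leq C\delta$ by \eqref{eq:final}.
\item If $R\geq R_0$ and $\delta>R^\sigma$, then $\delta>1$ and $R<\delta^{1/\sigma}$. Both $|f(x_0)|$ and the probes are bounded in terms of $\delta$. By \eqref{eq:crude}, so is $|x_{T'}|$.
\item If $R<R_0$, then $|f(x_0)|\leq C$, and \eqref{eq:crude} again bounds $|x_{T'}|$ in terms of $\delta$. Since $T'\geq p+1$, \eqref{eq:small} and \eqref{eq:crude} show that $|x_{T'}|\to0$ uniformly as $\delta\to0$.
\end{itemize}
Hence $|x_{T'}|\leq\gamma_1(\delta)$ for some $\gamma_1\in\mathcal K_\infty$. No probe is applied afterwards, so \eqref{eq:ugs} gives $|x_k|\leq\alpha(\max\{\gamma_1(\delta),\delta\})$ for all $k\geq T'$.

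The probes are bounded for bounded $x_0$, and they vanish when $x_0$ is near the origin. They are therefore dominated by a $\mathcal K_\infty$ function of $|x_0|$. Iterating \eqref{eq:crude} gives the estimate of Definition \ref{def:fxt} for $k<T'$. Thus $M^\star\leq T'$.

\emph{Step 4: Choice of the schedule.} Let primes denote the quantities associated with the profile $(1+\eta)b_1,\dots,(1+\eta)b_p$, where $\eta>0$ is small. Each $E'_k$ depends continuously on $\eta$. By Lemma \ref{lem:E}(b), $K'\leq K+1$. The new profile is then subcritical by Lemma \ref{lem:E}(a).

For part (a), take $\tau_k:=E'_{\min\{k,K'\}}$ and $T:=K'+p+1$. This sequence is nondecreasing, so
\[
q_{k+1}=\textstyle\sum_ib_i(\tau_{k+1-i}-\tau_{k-i}).
\]
For $k<K'$, this equals $\tau_{k+1}/(1+\eta)$. For $k=K'+l$ with $0\leq l\leq p$,
\[
q_{k+1}=\sum_{i\geq1}b_{i+l}F'_{K'+1-i}\leq\frac{E'_{K'+1}}{1+\eta}<E'_{K'},
\]
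and the sum vanishes when $l=p$. Thus $\tau$ is a schedule, and $M^\star\leq K'+p+2\leq K+p+3$.

For part (b), take $\tau_k:=E'_k$ and $T:=N'$. By Lemma \ref{lem:E}(c), for $k\leq T-2$ the last $p$ terms $\tau_{k-p+1},\dots,\tau_k$ are the $p$ largest so far. Hence
\[
q_{k+1}=b(\tau_k-\tau_{k-p})=\tau_{k+1}/(1+\eta).
\]
By the same lemma, $\tau_{T-1}$ exceeds none of its $p$ predecessors, so $q_T=0$. Thus $M^\star\leq N'$. If $E_N<0$, continuity gives $N'\leq N$. If $E_N=0$, then $E_{N+1}=-bE_{N-p}<0$, and so $N'\leq N+1$.

\emph{Step 5: The remaining cases of equality.} Let $p=1$, and use the CE controller with $L\geq\max\{M,N\}$ and $a=0$. Let $c$ be as in \eqref{eq:I}--\eqref{eq:II}. We claim that $\rho_N\leq Cc$.

If $\rho_k<1$ for some $1\leq k\leq N$, the claim follows from \eqref{eq:I}. Otherwise $G_{k+1}\leq2\varphi_k^2$ for $1\leq k<N$. By \eqref{eq:II}, the slacks \eqref{eq:slack} then satisfy $s_k\leq c$ for these $k$, while $s_0\geq0$. Since $bF_k=E_{k+1}$, we have $F_{N-1}\leq0$ and $F_k>0$ for $0\leq k\leq N-2$. The identity \eqref{eq:conv}, which holds along any trajectory, gives $\rho_N\leq cE_{N-2}$.

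By \eqref{eq:p1}, $|x_N|$ is now bounded in terms of $\delta$. It also tends to zero uniformly with $\delta$. This follows from \eqref{eq:p2} if $|\varphi_0|\geq1$, since then $\Sigma_{N-1}\geq G_{N-1}/2$, and from \eqref{eq:small} and \eqref{eq:crude} otherwise. As in Step 3, we conclude that $M^\star\leq N$.

Finally, let $p\geq2$ and let $b>1$ be rational. Each $E_k$ is a monic polynomial in $b$ with integer coefficients, so $E_N=0$ would force $b$ to be an integer. Subcriticality then leaves only $b=2$ with $p\in\{2,3\}$. For $p=2$, the sequence is $1,2,4,6,8,8,4,-8$. For $p=3$, it is
\begin{gather*}
1,\ 2,\ 4,\ 8,\ 14,\ 24,\ 40,\ 64,\ 100,\ 152,\ 224,\\
320,\ 440,\ 576,\ 704,\ 768,\ 656,\ 160,\ -1088 .
\end{gather*}
In both cases $E_N\neq0$. \QEDA

\subsection{Proof of Proposition \ref{prop:gap}}
If $1<b^n<2$, then $E_{n+1}=b(b^n-1)\in(0,b)$ and $E_{n+2}=b(E_{n+1}-b)<0$. The profile is subcritical by Lemma \ref{lem:E}(a), and Theorem \ref{thm:time} gives $M^\star=n+2$.

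For the CE controller, fix $\delta>0$ and $\theta>0$ with $2\theta\sqrt n\leq\bar\theta$. Given a large $R_1$, define $R_{i+1}:=\delta\theta^bR_i^{b(b-1)}$ for $1\leq i\leq n$. All these numbers tend to infinity with $R_1$, so we may assume that $\delta R_i^{-b}\leq\theta$. With $\mathbf e_{n+1}:=\mathbf e_1$, choose $x_0:=R_1\mathbf e_1$ and
\begin{gather*}
\Theta\mathbf e_i:=\theta\mathbf e_i+\delta R_i^{-b}\mathbf e_{i+1},\\
w_{2i-2}:=-\delta\mathbf e_{i+1},\qquad w_{2i-1}:=0 .
\end{gather*}
We show by induction that $x_{2i-2}=R_i\mathbf e_i$ and $x_{2i-1}=\theta R_i^b\mathbf e_i$ for $1\leq i\leq n$.

While the samples lie on the coordinate axes, the unconstrained least-squares problem splits by columns. The $j$th column of its least-norm solution is either zero or a weighted average of $\theta\mathbf e_j$ and $\Theta\mathbf e_j$. This solution lies in $\mathcal T$, so it equals $\hat\Theta_k$. At time $2i-2$ there are no data on column $i$. Hence $u_{2i-2}=0$ and $x_{2i-1}=\theta R_i^b\mathbf e_i$. At time $2i-1$ the estimate of that column is $\theta\mathbf e_i$, so
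\[
x_{2i}=\delta R_i^{-b}(\theta R_i^b)^b\,\mathbf e_{i+1}=R_{i+1}\mathbf e_{i+1}.
\]
Thus $|x_{2n}|=R_{n+1}$ is unbounded as $R_1\to\infty$, although $|w_k|\leq\delta$. \QEDA

\section{CONCLUSIONS}
For fully actuated, linearly parametrized plants with bounded parameters and nondegenerate regressors, the fixed-time extinction property of one scalar map decides whether FxT-ISS can be achieved. Any such plant whose trajectories can be kept bounded can also be made to meet a deadline. For superlinear regressors, a linear recursion in the growth exponents gives the shortest deadline to within $p+1$ steps, and gives it exactly for uniform profiles with $E_N\neq0$ or $p=1$. Two cases remain undecided: whether $M^\star$ equals $N$ or $N+1$ when $p\geq2$ and $E_N=0$, and the exact value of $M^\star$ for nonuniform profiles.

\end{document}
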